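# Sending Less Is Safer: The Exact Reach of Byzantine Workers in Trimmed-Mean Actor-Critic

Claude

*Autonomous unpublished manuscript*

Abstract— **In the resilient actor-critic algorithms of Lin, Gade, Sandhu and Liu, a master agent takes trimmed means either of all $K$ entries of the workers' critic parameters or of one entry per step. We ask how the choice of transmitted entries affects what Byzantine workers can do, and we determine the exact set of limit points they can force. Sending the whole vector is the worst schedule, in every Markov decision process. Sending one entry per step in long bursts divides the avoidable damage by exactly $K$. Among the rules that discard extreme values, the trimmed mean is the only one for which sending less is always safe. The results extend to the actor. In an example with three features, the attackers can dictate the final policy when whole vectors are sent, whereas with one scalar per step the policy converges to the optimum under every attack.**

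## I. Introduction

In cooperative multi-agent reinforcement learning, agents with private rewards can learn a common critic by averaging their parameters [1]. A single Byzantine agent can move an average anywhere. Lin, Gade, Sandhu and Liu [2] therefore let a reliable master agent take entry-wise trimmed means. They also proposed a cheaper variant in which one entry is exchanged per step, leaving the order of the entries unspecified. They asserted that both algorithms converge and listed the description of the limit as future work.

Later analyses of trimming, which cover peer-to-peer networks as well, show convergence to a neighborhood of the attack-free solution [3], [4]. The average of heterogeneous normal agents cannot be recovered in general [5]. Lee and Panagou [6] recover it when only links are attacked, and note that the neighborhoods in earlier work are hard to characterize.

The interplay of communication and resilience has mostly been studied in supervised learning. Upper bounds for robust methods with compression appear in [7], [8]. Closest to our question, Lari et al. [9] show that partial sharing reduces the effect of zero-mean poisoning on plain averaging, while increasing another error term. It is also known that averaging over time before aggregating, through batches, momentum or epochs, takes away the noise in which attackers hide [10]–[12]. To our knowledge, no earlier work identifies what an optimal attacker can reach on a given problem under a given transmission schedule.

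This paper asks which schedule is safest in the algorithm of [2]. There are four contributions.

1. We compute the set of limit points that attackers can force, in place of a bound on its radius. One fixed sequence of messages attains the whole set. In particular, the convergence claims of [2] fail in general.
2. We show that no schedule, even an adaptive one, is less safe than sending everything, provided the gaps between transmissions are short on the time scale of learning. We also find a one-entry schedule with the best possible uniform gain.
3. We characterize the aggregation rules for which sending less is always safe, and show that the trimmed mean is the unique best one.
4. We carry these results over to the policy.

The proofs use the ODE method [13] and its set-valued form [14], which was applied to a different adversarial estimation problem in [15].

## II. Distributed Reinforcement Learning with a Schedule

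### A. Multi-Agent Markov Decision Process

There are a reliable master and $N$ workers. Workers $1,\dots,n$ are normal and the other $f=N-n$ are Byzantine, where $f\ge1$ and $N>2f$. The state and action spaces of the Markov decision process (MDP) are finite, and all workers observe the state and joint action $z_t=(s_t,a_t)$.

Normal worker $i$ draws its action from $\pi^i_{\theta^i_t}(s_t,\cdot)$ and receives a private reward $r^i_{t+1}$. The parameter $\theta=(\theta^1,\dots,\theta^n)$ lies in a product $\Theta$ of compact convex sets. Byzantine workers act according to fixed policies and attack through their messages. We write $\mathcal F_t$ for the history up to time $t$.

*Assumption 1:* All policies are positive and continuously differentiable in $\theta$. For every $\theta$, the state chain is irreducible and aperiodic.

*Assumption 2:* The rewards are bounded. Given $\mathcal F_t$, the law of $(r^1_{t+1},\dots,r^n_{t+1},s_{t+1})$ depends only on $z_t$.

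Let $\mathbb E_\theta$ denote stationary expectation under a fixed $\theta$, and let $J^i(\theta)=\mathbb E_\theta[r^i_{t+1}]$.

### B. Resilient Actor-Critic

Write $x_{(1)}\le x_{(2)}\le\cdots$ for the sorted entries of $x$. A *rule* is a symmetric map $G:\mathbb R^N\to\mathbb R$, nondecreasing in each argument, such that
$$G(cx+c'\mathbf 1)=cG(x)+c'\quad(c>0,\ c'\in\mathbb R),\qquad x_{(f+1)}\le G(x)\le x_{(N-f)}.$$
Examples are the median and the *trimmed mean*, which averages $x_{(f+1)},\dots,x_{(N-f)}$. For normal values $x\in\mathbb R^n$, put
$$L(x)=\inf_{y\in\mathbb R^f}G(x,y),\qquad U(x)=\sup_{y\in\mathbb R^f}G(x,y).$$
Both lie in $[\min x,\max x]$. They inherit symmetry, monotonicity and equivariance from $G$, so all three maps are 1-Lipschitz in the maximum norm. For the trimmed mean, $U(x)$ is the average of the $n-f$ largest entries of $x$, and $L(x)$ is that of the $n-f$ smallest. In this case $U$ is convex and $L$ is concave.

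Let $\phi_t=\phi(z_t)\in\mathbb R^K$ be the feature vector, and let $E_t\subseteq\{1,\dots,K\}$ be the set of entries sent at time $t$. The critic step of a normal worker is
$$\begin{cases}\mu^i_{t+1}=(1-\beta_t)\mu^i_t+\beta_tr^i_{t+1},\\ \tilde\omega^i_t=\omega^i_t+\beta_t\big(r^i_{t+1}-\mu^i_t+(\phi_{t+1}-\phi_t)^\top\omega^i_t\big)\phi_t,\\ \omega^{ik}_{t+1}=G(\tilde\omega^{1k}_t,\dots,\tilde\omega^{nk}_t,y^k_t)\quad\text{if }k\in E_t,\\ \omega^{ik}_{t+1}=\tilde\omega^{ik}_t\quad\text{if }k\notin E_t.\end{cases}\tag{1}$$
An *attack* chooses the messages $y^k_t\in\mathbb R^f$ with knowledge of the model and of everything that has happened so far, including the current normal messages.

The actor step is $\theta^i_{t+1}=\Gamma^i(\theta^i_t+\alpha_t\Psi^i_t\omega^i_t)$, where $\Gamma^i$ is the Euclidean projection and
$$\Psi^i_t=\nabla_{\theta^i}\log\pi^i_{\theta^i_t}(s_t,a^i_t)\Big(\phi_t-\sum_{a^i}\pi^i_{\theta^i_t}(s_t,a^i)\phi(s_t,a^i,a^{-i}_t)\Big)^{\!\top}.$$
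The two resilient algorithms of [2] use the trimmed mean with $|E_t|=K$ and with $|E_t|=1$.

*Assumption 3:* The stepsizes are deterministic, with $0<\beta_t\le1$, $\sum\beta_t=\infty$, $\sum\beta_t^2<\infty$, $\beta_{t+1}/\beta_t\to1$ and $0\le\alpha_t=o(\beta_t)$. A fixed policy corresponds to $\alpha_t\equiv0$.

*Assumption 4:* No nonzero $x\in\mathbb R^K$ makes $x^\top\phi(z)$ constant in $z$.

Assumptions 1–4 are in force throughout.

### C. Schedules

The transmissions of entry $k$ cut time into *windows*, each ending with one transmission of $k$. The *mass* of a set $W$ of times is $\beta(W)=\sum_{t\in W}\beta_t$.

A schedule $(E_t)$ may depend on the past in any way. It is *admissible* if, almost surely under every attack, each entry has infinitely many windows and their masses tend to zero. For $\beta_t=1/(t+1)$, this says that the gaps are $o(t)$.

From now on, $I$ denotes an interval of times with $\beta(I)\le T$, where $T$ is an arbitrary constant. In statements about $I$, the term $o(1)$ tends to zero uniformly over such intervals as $\min I\to\infty$.

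A deterministic admissible schedule has *profile* $p$ if, for each $k$ and each finite $h$, the times of $I$ that lie in length-$h$ windows of entry $k$ have mass $p_k(h)\beta(I)+o(1)$. We set $p_k(\infty)=1-\sum_{h<\infty}p_k(h)$. Four examples will be used.

- *Full:* all entries are sent at every step, so $p_k(1)=1$.
- *Round robin:* the entries are sent in turn, so $p_k(K)=1$.
- *Sparse:* the window lengths tend to infinity, so $p_k(\infty)=1$.
- *Burst:* in cycle $m$, entry 1 is sent $\ell_m$ times in a row, then entry 2, and so on. Here $\ell_m\to\infty$ so slowly that the mass of a cycle tends to 0 and the ratios of stepsizes within it tend to 1. Then $p_k(1)=1/K$ and $p_k(\infty)=1-1/K$.

For $\beta_t=(t+1)^{-q}$ with $1/2<q\le1$, the choice $\ell_m=m$ works. Round robin and burst both send exactly one scalar per step.

## III. The Reach of Byzantine Workers

### A. The Attack Set

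Let $M_t=\phi_t(\phi_t-\phi_{t+1})^\top$ and $A_\theta=\mathbb E_\theta[M_t]$. Define vectors in $\mathbb R^n$ by
$$\xi^k_t(\theta)=\big((r^i_{t+1}-J^i(\theta))\phi^k_t\big)_{i\le n},\qquad X^k_{t,h}(\theta)=\frac1h\sum_{j=0}^{h-1}\xi^k_{t+j}(\theta),\qquad b^k_\theta=\mathbb E_\theta[\xi^k_t(\theta)].$$
The temporal difference (TD) fixed point of worker $i$ alone is $A_\theta^{-1}\mathbb E_\theta[(r^i_{t+1}-J^i(\theta))\phi_t]$. Put
$$u^k_\theta(h)=\mathbb E_\theta\big[U(X^k_{0,h}(\theta))\big],\qquad u^k_\theta(\infty)=U(b^k_\theta),\qquad u^k_\theta(p)=\sum_{h\le\infty}p_k(h)u^k_\theta(h),$$
and define $l^k_\theta$ in the same way from $L$. The *attack box* and the *attack set* of a profile are
$$B_\theta(p)=\prod_{k=1}^K[l^k_\theta(p),u^k_\theta(p)],\qquad Z_\theta(p)=\Big\{\int_0^\infty e^{-\tau A_\theta}v(\tau)\,d\tau:\ v\text{ measurable},\ v(\tau)\in B_\theta(p)\Big\}.$$
We write $B_\theta(h)$ and $Z_\theta(h)$ when every $p_k$ is concentrated on $h$.

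The integrals converge by Lemma 2 below. Thus $Z_\theta(p)$ is the asymptotic reachable set of a stable linear system with inputs in a box [16]. It is compact and convex, contains $A_\theta^{-1}B_\theta(p)$, and has support function
$$c\mapsto\int_0^\infty\max_{v\in B_\theta(p)}c^\top e^{-\tau A_\theta}v\,d\tau.\tag{2}$$

**Theorem 1:** Fix a policy $\theta$, a rule, and a schedule with profile $p$.

(a) Under every attack, almost surely, the normal workers reach consensus and $\operatorname{dist}(\omega^i_t,Z_\theta(p))\to0$.

(b) There is a deterministic sequence of Byzantine messages, depending only on $K$ and the stepsizes, under which the set of limit points of $\omega^i_t$ is almost surely all of $Z_\theta(p)$.

The proof rests on five lemmas. They concern any admissible schedule and allow the actor to run. Let $\bar\omega_t$ be the average over normal workers, and define the *push* $v_t$ by
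$$\bar\omega_{t+1}=\bar\omega_t-\beta_tM_t\bar\omega_t+v_t.\tag{3}$$
For a window $W$ of entry $k$, let $S_W\in\mathbb R^n$ have entries $\sum_{t\in W}\beta_t\zeta^{ik}_t$, where $\zeta^{ik}_t=(r^i_{t+1}-\mu^i_t)\phi^k_t$. The $\zeta^{ik}_t$ are bounded, since $\mu^i_t$ is a convex combination of $\mu^i_0$ and rewards.

*Lemma 1:* We have $\omega^i_t-\bar\omega_t\to0$ and $\sum_{t\in I}\|v_t\|\le C\beta(I)+o(1)$ for a constant $C$. Along the windows of entry $k$,
$$L(S_W)-o(\beta(W))\le\sum_{t\in W}v^k_t\le U(S_W)+o(\beta(W)).\tag{4}$$
The upper bound is attained, up to $o(\beta(W))$, when all Byzantine messages exceed all normal ones by at least 1. The symmetric statement holds for the lower bound.

*Proof:* Let $d^i_t$ and $\tilde d^i_t$ be the deviations of $\omega^i_t$ and $\tilde\omega^i_t$ from their normal averages. Whatever the attack, $d^i_{t+1}$ is $\tilde d^i_t$ with the entries in $E_t$ set to zero. Let $\bar\zeta^k_t$ be the normal average of $\zeta^{ik}_t$. For $t$ in any window $W$ of entry $k$ after the first,
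$$\tilde d^{ik}_t=\sum_{j\in W,\,j\le t}\beta_j\big(\zeta^{ik}_j-\bar\zeta^k_j-(M_jd^i_j)^k\big).\tag{5}$$
Let $\gamma_t\to0$ be the largest mass of a window containing $t$. For large $t$, (5) gives $\|\tilde d_t\|_\infty\le C\gamma_t(1+\max_{j<t}\|\tilde d_j\|_\infty)$. Since eventually $C\gamma_t\le1/2$, the sequence $\tilde d_t$ is bounded, and hence it tends to zero.

At the last time $t$ of $W$, (5) now shows that the vector $D=(\tilde d^{ik}_t)_{i\le n}$ equals $S_W-\bar S_W\mathbf 1+o(\beta(W))$, where $\bar S_W$ is the average entry of $S_W$. Within $W$ we have $v^k_j=\beta_j\bar\zeta^k_j$, plus an extra term $G(D,y)$ at the last time. Here $y$ consists of the Byzantine messages minus the normal average. Since $L(D)\le G(D,y)\le U(D)$, we obtain (4) and $\sum_{j\in W}|v^k_j|=O(\beta(W))$. At most two windows of each entry meet $I$ without lying in it, which gives the bound on $I$.

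Finally, by Dini's theorem, $G(x,c\mathbf 1)\uparrow U(x)$ uniformly on the unit sphere as $c\to\infty$. Since $D\to0$, rescaling shows that $G(D,y)\ge G(D,\mathbf 1)=U(D)-o(\|D\|)$ whenever $y\ge\mathbf 1$. The lower bound is handled in the same way. ■

We use the following fact twice. If $Y_t$ is uniformly bounded and $\mathcal F_{t+\ell}$-measurable, then
$$\sum_t\beta_t\big(Y_t-\mathbb E[Y_t\mid\mathcal F_t]\big)\quad\text{converges almost surely.}\tag{6}$$
Indeed, splitting $t$ by its residue modulo $\ell$ gives $\ell$ martingales bounded in $L^2$.

*Lemma 2:* There is $\lambda>0$ with $\|e^{-\tau A_\theta}\|\le e^{-\lambda\tau}$ for all $\theta$ and $\tau\ge0$. Under every attack, $\bar\omega_t$ is almost surely bounded.

*Proof:* With $\Delta_t=\phi_t-\phi_{t+1}$,
$$M_t+M_t^\top=\Delta_t\Delta_t^\top+\phi_t\phi_t^\top-\phi_{t+1}\phi_{t+1}^\top.$$
The policies are bounded below on $\Theta$. Hence there is $\ell$ such that, after any history, the next $\ell$ steps traverse every possible transition of $z_t$ with probability bounded below. By Assumption 4, the possible values of $\Delta_t$ span $\mathbb R^K$. So $Y_t=\ell^{-1}\sum_{j<\ell}\Delta_{t+j}\Delta_{t+j}^\top$ satisfies $\mathbb E[Y_t\mid\mathcal F_t]\succeq2\lambda\,\mathrm{Id}$ for some $\lambda>0$. Taking stationary expectations gives $A_\theta+A_\theta^\top\succeq2\lambda\,\mathrm{Id}$, which proves the first claim.

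By Assumption 3, $\sum_I\beta_t(x_{t+1}-x_t)=o(1)$ for every bounded sequence $x_t$. Together with (6), this gives
$$\sum_{t\in I}\beta_t(M_t+M_t^\top)\succeq\big(2\lambda\beta(I)-o(1)\big)\mathrm{Id}.$$
Cut the late times into intervals $[m,m')$ of mass between $\epsilon$ and $2\epsilon$. By (3) and Lemma 1,
$$\bar\omega_{m'}=\Big(\mathrm{Id}-\sum_{m\le t<m'}\beta_tM_t\Big)\bar\omega_m+O(\epsilon^2\|\bar\omega_m\|)+O(\epsilon).$$
For small $\epsilon$ and large $m$, it follows that $\|\bar\omega_{m'}\|\le(1-\lambda\epsilon/2)\|\bar\omega_m\|+O(\epsilon)$. This implies boundedness. ■

Since $\alpha_t=o(\beta_t)$, the policy parameter varies by $o(1)$ on $I$. In statements about $I$, we write $\theta$ for $\theta_{\min I}$.

*Lemma 3:* Let $g_t=g(\theta_t;z_t,r_{t+1},\dots,r_{t+h},z_{t+h})$, where $g$ is bounded and is continuous in $\theta$ uniformly in its other arguments. Let $\bar g(\theta)$ be its stationary mean. For every bounded deterministic sequence $c_t$, almost surely,
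$$\sum_{t\in I}\beta_tc_t\big(g_t-\bar g(\theta)\big)=o(1),\qquad\sum_{t\in I}\beta_t\big(g_t-\bar g(\theta)\big)\bar\omega_t=o(1).$$
Moreover, $\mu^i_t-J^i(\theta_t)\to0$ almost surely.

*Proof:* The transition matrices of $z_t$ have a common primitive support, and their positive entries are bounded below. They therefore mix geometrically, uniformly in $\theta$. Given $\epsilon$, choose $\ell$ so that $\ell$ steps bring each of these chains within $\epsilon$ of stationarity in total variation.

Since $G$ lies between the extreme normal values, $1+\max_i\|\omega^i_t\|_\infty$ grows by at most a constant factor per step. So the movement of the policy parameter between times $t-\ell$ and $t+h$ has an $\mathcal F_{t-\ell}$-measurable bound, which tends to zero by Lemmas 1 and 2. Comparing with the chain frozen at $\theta_{t-\ell}$ gives
$$\limsup_t\big|\mathbb E[g_t-\bar g(\theta_t)\mid\mathcal F_{t-\ell}]\big|\le2\epsilon\sup|g|.$$
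The first claim follows from (6) on letting $\epsilon\to0$.

For the second claim, cut $I$ into pieces of mass about $\delta$. On each piece $\bar\omega_t$ varies by $O(\delta)+o(1)$. Apply the first claim to each piece and let $\delta\to0$.

Finally, take $g_t=r^i_{t+1}$. By the first claim and Gronwall's inequality, $\mu^i_t$ follows $\dot\mu=J^i(\theta)-\mu$ on $I$ up to $o(1)$. Its error at the end of $I$ is thus at most $Ce^{-\beta(I)}+o(1)$, and $T$ is arbitrary. ■

*Lemma 4:* The following hold almost surely, with sums taken over the windows of entry $k$ contained in $I$.

(a) If the schedule has profile $p$, then $\sum_WU(S_W)=\beta(I)u^k_\theta(p)+o(1)$, and $u^k_\theta(p)$ is continuous in $\theta$. The same holds for $L$ and $l^k_\theta(p)$.

(b) If $U$ is convex, then
$$\beta(I)u^k_\theta(\infty)-o(1)\le\sum_WU(S_W)\le\beta(I)u^k_\theta(1)+o(1).$$
If $L$ is concave, the reversed inequalities hold for $L$ and $l^k_\theta$.

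*Proof:* These windows cover $I$ up to mass $o(1)$. By Lemma 3 and the Lipschitz property, we may replace $\mu^i_t$ by $J^i(\theta_t)$ in every $S_W$.

(a) Fix $H$. A window of length $h\le H$ starting at $t$ has $U(S_W)=h\beta_tU(X^k_{t,h}(\theta_t))+o(\beta_t)$. Apply Lemma 3 with $c_t$ indicating the starts of such windows. Their total contribution is $\beta(I)p_k(h)u^k_\theta(h)+o(1)$.

Next put
$$\epsilon_H=\sup_\theta\sup_{h\ge H}\mathbb E_\theta\|X^k_{0,h}(\theta)-b^k_\theta\|_\infty,$$
which tends to zero by uniform mixing. Cut each window longer than $H$ into blocks with lengths in $[H,2H)$. Lemma 3, applied to $\|X^k_{t,h}-b^k\|_\infty$ for these lengths, gives
$$\sum_{|W|>H}\|S_W-\beta(W)b^k_\theta\|_\infty\le T\epsilon_H+o(1).$$
Up to this error, the long windows contribute $\beta(I)\big(1-\sum_{h\le H}p_k(h)\big)u^k_\theta(\infty)$. Also $|u^k_\theta(h)-u^k_\theta(\infty)|\le\epsilon_H$ for $h>H$. Letting $H\to\infty$ proves the formula and exhibits $u^k_\theta(p)$ as a uniform limit of continuous functions.

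(b) A convex, positively homogeneous function is subadditive. Hence
$$U\Big(\sum_WS_W\Big)\le\sum_WU(S_W)\le\sum_W\sum_{t\in W}\beta_tU(\xi^k_t(\theta_t)).$$
Up to $o(1)$, neither outer expression depends on the schedule, and Lemma 3 evaluates both. The arguments for $L$ are symmetric. ■

We treat two cases together, using an inner and an outer box.

- *Case P:* the schedule has profile $p$, and $B^{\rm in}_\theta=B^{\rm out}_\theta=B_\theta(p)$.
- *Case C:* $U$ is convex and $L$ is concave, with $B^{\rm in}_\theta=B_\theta(\infty)$ and $B^{\rm out}_\theta=B_\theta(1)$.

Place step $t$ at $\tau_t=\sum_{j<t}\beta_j$, and interpolate $\bar\omega_t$ and $V_t=\sum_{j<t}v_j$ linearly. We say that the attackers *raise* entry $k$ at time $t$ if they all send the value $t$ for it, and *lower* it if they all send $-t$.

*Lemma 5:* In both cases the following holds almost surely. Every sequence $\sigma_j\to\infty$ has a subsequence along which the policy parameter tends to some $\theta$, and $\bar\omega(\sigma_j+\tau)$ and $V(\sigma_j+\tau)-V(\sigma_j)$ converge locally uniformly in $\tau\in\mathbb R$. The limits have the form $x(\tau)$ and $\int_0^\tau v$, where
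$$x(\tau)=\int_0^\infty e^{-\sigma A_\theta}v(\tau-\sigma)\,d\sigma,\qquad v(\tau)\in B^{\rm out}_\theta\ \text{ a.e.}\tag{7}$$
On an interval of $\tau$ where entry $k$ is raised for all large $j$, $v^k$ is a.e. at least the upper end of the $k$-th side of $B^{\rm in}_\theta$. Where it is lowered, $v^k$ is a.e. at most the lower end.

*Proof:* By Lemmas 1 and 2, the shifted paths are locally bounded and uniformly Lipschitz up to $o(1)$. The Arzelà–Ascoli theorem gives Lipschitz limits, with $x$ bounded. By (3) and Lemma 3, $\dot x=-A_\theta x+v$. The only solution bounded on $\mathbb R$ is the one in (7).

The bounds on $v$ follow from (4) and Lemma 4, applied to every subinterval. The normal messages are bounded, so raising and lowering eventually attain the two bounds in (4). ■

*Proof of Theorem 1:* Part (a) follows from Lemmas 1 and 2 and from (7), since every limit point of $\bar\omega_t$ is of the form $x(0)$.

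For (b), call a step function $[0,T]\to\{\pm1\}^K$ a *pattern* if $T$ is a positive integer and its breakpoints are rational. Lay the patterns end to end along the $\tau$-axis so that each occurs infinitely often. Raise or lower each entry according to its current sign.

Apply Lemma 5 along the copies of one pattern. On $[0,T]$, $v(\tau)$ is the vertex $w(\tau)$ of $B_\theta(p)$ that the pattern selects. So $\bar\omega_t$ has a limit point within $Ce^{-\lambda T}$ of $\int_0^Te^{-\sigma A_\theta}w(T-\sigma)\,d\sigma$.

As $T\to\infty$, such integrals approximate every point of $Z_\theta(p)$. Indeed, given a box-valued input, cut $[0,T]$ into short pieces. On each piece, switch every entry between its two extreme values so as to nearly match the mean of that input. The set of limit points is closed, so it contains $Z_\theta(p)$. ■

### B. Comparison of Schedules

The next theorem needs no profile. It covers random, event-triggered and greedy schedules, and schedules that the attackers influence.

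**Theorem 2:** Fix a policy $\theta$ and use the trimmed mean with any admissible schedule. Under every attack, almost surely $\operatorname{dist}(\omega^i_t,Z_\theta(1))\to0$. Under some attack, almost surely every point of $Z_\theta(\infty)$ is a limit point of $\omega^i_t$. In particular, every profile satisfies
$$Z_\theta(\infty)\subseteq Z_\theta(p)\subseteq Z_\theta(1).$$

So the full schedule is always the worst, and sparse schedules are always the best.

The lower bound uses a *tracking attack*. Split the $\tau$-axis into episodes and give each episode a target function $w$. The attackers raise entry $k$ if $V^k$ has increased by less than the integral of $w^k$ since the episode began, and lower it otherwise.

*Lemma 6:* Under a tracking attack, apply Lemma 5 at the starts of episodes of a common length $T$. Suppose their targets converge uniformly to a function $w$ with values in $B^{\rm in}_\theta$. Then $v=w$ a.e. on $[0,T]$.

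*Proof:* The function $e(\tau)=\int_0^\tau(v^k-w^k)$ is Lipschitz, with $e(0)=0$. On a compact interval where $e<0$, entry $k$ is raised for all large $j$, so $\dot e\ge0$ by Lemma 5. Likewise $\dot e\le0$ where $e>0$. Hence $e\equiv0$. ■

*Proof of Theorem 2:* Case C applies, and (7) gives the first claim. For the second, use the patterns from the proof of Theorem 1 as episodes, with the selected vertices of $B_\theta(\infty)$ as targets. Lemma 6 and the same approximation argument give every point of $Z_\theta(\infty)$. The inclusions then follow from Theorem 1. ■

*Remark 1:* For the trimmed mean, $L(x)<U(x)$ unless $x$ is constant. So if two normal workers have different TD fixed points, $Z_\theta(\infty)$ is not a singleton, and some attack prevents convergence under every admissible schedule. This contradicts Theorems 2 and 3 of [2]. Their proof needs the products of the weight matrices to have a limit independent of the starting time, but the attackers can keep changing those weights.

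*Remark 2:* Oscillation can take the critic far beyond every limit proposed in [2]. Let the state move on $\mathbb Z_m$, $m\ge3$, by $0$ or $+1$ with equal probability. Take $\phi(j)=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$ and $r^i_{t+1}=c^i(\phi^1_t+\phi^2_t)$, with $c\in\mathbb R^n$ fixed and nonconstant.

Then $A=(\mathrm{Id}-R^\top)/4$, where $R$ is the rotation by $2\pi/m$, and $B(\infty)$ is a square independent of $m$. The matrix $e^{-\tau A}$ is a rotation times $e^{-\tau(1-\cos(2\pi/m))/4}$, so $Z(\infty)$ contains a disc with radius of order $m^2$. The limits proposed in [2] have the form $A^{-1}b$ with $b$ bounded, and so have norm $O(m)$.

We now return to the budget of exactly one scalar at every step.

**Theorem 3:** For every MDP and rule, the burst schedule has attack set
$$Z_\theta(\text{burst})=\tfrac1KZ_\theta(1)+\big(1-\tfrac1K\big)Z_\theta(\infty).$$
If the normal workers share a TD fixed point $\omega^*$, then
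$$Z_\theta(\text{burst})-\omega^*=\tfrac1K\big(Z_\theta(1)-\omega^*\big).$$
For the trimmed mean and all $N,f,K$, there is such an MDP in which no one-entry schedule with a profile $p$ satisfies $Z_\theta(p)-\omega^*\subseteq c\,(Z_\theta(1)-\omega^*)$ with $0\le c<1/K$.

*Proof:* The first identity holds for the boxes by definition, and (2) transfers it to the attack sets. With a common fixed point, each $b^k_\theta$ is a constant vector, so $Z_\theta(\infty)=\{\omega^*\}$.

For the last claim, let the states be independent and uniform on $\{\pm1\}^{K-1}$. Worker 1 chooses $a\in\{\pm1\}$ with mean $\theta\in[-\frac12,\frac12]$, and every other worker has a single action. Let
$$\phi(s,a)=(a,s),\qquad r^i_{t+1}=\rho a_t+\varepsilon^i_t,\tag{8}$$
where the $\varepsilon^i_t$ are independent uniform signs. Then $A_\theta=\operatorname{diag}(1-\theta^2,1,\dots,1)$ and $\omega^*=(\rho,0,\dots,0)$. Since $A_\theta$ is diagonal, $Z_\theta(p)=A_\theta^{-1}B_\theta(p)$.

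For each $k$, the products $\varepsilon^i_t\phi^k_t$ are again independent signs. Hence $B_\theta(h)$ is a cube centered at $A_\theta\omega^*$ with half-side
$$\kappa_h=h^{-1}\,\mathbb E\,U(\varepsilon_1+\dots+\varepsilon_h).$$
We have $\kappa_1>0$, because $U(x)$ exceeds the average of $x$ unless $x$ is constant. Jensen's inequality gives $h\kappa_h\ge\kappa_1$.

In a one-entry schedule, exactly one window ends at each step. For entry $k$, windows of length $h$ end at an asymptotic fraction $p_k(h)/h$ of the steps, measured by mass. Those longer than $H$ end at a fraction at most $1/H$. Therefore $\sum_k\sum_{h<\infty}p_k(h)/h=1$. The half-sides of $B_\theta(p)$ thus sum to $\sum_k\sum_{h<\infty}p_k(h)\kappa_h\ge\kappa_1$, so one of them is at least $\kappa_1/K$. ■

In (8), round robin shrinks the attack set by the factor $\kappa_K/\kappa_1$. For fixed $N$ and $f$, this is of order $K^{-1/2}$ by the central limit theorem. So the order of the entries alone is worth a factor of order $\sqrt K$.

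### C. Other Aggregation Rules

Theorem 2 might seem to be a general effect of averaging over time. In fact it depends on the rule.

**Theorem 4:** For a rule $G$, the following are equivalent:

(i) in every MDP with $K=2$, round robin satisfies $Z_\theta(2)\subseteq Z_\theta(1)$;

(ii) $U$ is convex and $L$ is concave;

(iii) Theorem 2 holds with $G$ in place of the trimmed mean.

If these hold, the attack set of $G$ contains that of the trimmed mean for every MDP and profile. The containment is strict in some MDP unless $G$ is the trimmed mean. If, in addition, $G(x)$ depends only on $x_{(f+1)},\dots,x_{(N-f)}$, then $G$ is the trimmed mean.

*Proof:* The proof of Theorem 2 uses only (ii), and (iii) contains (i).

Assume (i) and fix $x,y\in\mathbb R^n$. Consider the chain $1\to2\to3\to4$, in which state 4 moves to 1 or stays, with equal probability. Its stationary law is $(1,1,1,2)/5$. Give the four states the reward vectors $x$, $y$, $-x-y$ and $0$, so that every $J^i$ is zero. Let $\phi^1$ be the indicator of $\{1,2\}$ and $\phi^2$ that of $\{4\}$.

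The first row of $A$ is $(1/5,0)$, so the first coordinate of $Z(h)$ ranges over $[5l^1(h),5u^1(h)]$. Each of the transitions $4\to1$, $1\to2$ and $2\to3$ has stationary probability $1/5$. Hence
$$5u^1(1)=U(x)+U(y),\qquad5u^1(2)=\tfrac12\big(U(x)+U(x+y)+U(y)\big).$$
So (i) gives $U(x+y)\le U(x)+U(y)$, and likewise $L(x+y)\ge L(x)+L(y)$. With homogeneity, this is (ii).

Now assume (ii), and mark the maps of the trimmed mean by "tm". Given $x\in\mathbb R^n$, obtain $x'$ by replacing its $n-f$ largest entries with their average. Then $x'$ is an average of permutations of $x$. Also $U(x')\ge x'_{(f+1)}$, as is seen by taking large Byzantine values. Hence
$$U(x)\ge U(x')\ge x'_{(f+1)}=U_{\rm tm}(x).$$
Similarly $L\le L_{\rm tm}$, which proves the containment.

Suppose $U=U_{\rm tm}$ and $L=L_{\rm tm}$. For $x\in\mathbb R^N$,
$$L(x_{(f+1)},\dots,x_{(N)})\le G(x)\le U(x_{(1)},\dots,x_{(N-f)}),$$
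and both ends equal the trimmed mean of $x$. So any other rule has $[L(x),U(x)]\supsetneq[L_{\rm tm}(x),U_{\rm tm}(x)]$ for some $x\in\mathbb R^n$. In the four-state chain with $y=0$, these intervals are the ranges of the first coordinate of the two attack sets, for every profile.

Finally, suppose $G(x)=g(x_{(f+1)},\dots,x_{(N-f)})$. Then $U$ applies $g$ to the $n-f$ largest entries, and $L$ applies it to the $n-f$ smallest. The inequalities $U\ge U_{\rm tm}$ and $L\le L_{\rm tm}$ force $g$ to be the average. ■

In particular, the median violates (i) whenever $N\ge2f+3$. For instance, take $N=7$, $f=1$, $x=(1,1,0,0,0,0)$ and $y=(0,0,1,0,0,0)$ in the four-state chain. The median has $Z(1)=\{0\}$ but $Z(2)\ne\{0\}$. It is immune to attack when whole vectors are sent, and vulnerable under round robin.

### D. The Actor

Let $\Psi_t$ stack the matrices $\Psi^i_t$, let $\bar\Psi_\theta$ be its stationary mean, and let $N_\Theta$ denote the normal cone of $\Theta$. Interpolate $\theta_t$ linearly on the time scale $\sum_{j<t}\alpha_j$. A *limit path* is a locally uniform limit on $\mathbb R$ of shifts of this interpolation by times tending to infinity.

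**Theorem 5:** Let $\beta_t=(t+1)^{-q}$ and $\alpha_t=(t+1)^{-q'}$ with $1/2<q<q'\le1$. The following hold in Cases P and C.

(a) Under every attack, almost surely every limit path satisfies
$$\dot\theta\in\bar\Psi_\theta A_\theta^{-1}B^{\rm out}_\theta-N_\Theta(\theta)\quad\text{a.e.}$$

(b) For every continuous selection $w(\theta)\in B^{\rm in}_\theta$, there is an attack under which almost surely every limit path satisfies $\dot\theta\in\bar\Psi_\theta A_\theta^{-1}w(\theta)-N_\Theta(\theta)$ a.e.

The actor thus averages out the oscillations of Remark 2 and responds only to the parallelotope $A_\theta^{-1}B_\theta$.

*Proof:* (a) Put $F_\theta=\bar\Psi_\theta A_\theta^{-1}B^{\rm out}_\theta$. This set is compact, convex and continuous in $\theta$. Let $\eta_t$ stack the directions $\Psi^i_t\omega^i_t$. By Lemmas 1 and 2, $\eta_t$ is bounded and $\eta_t-\Psi_t\bar\omega_t\to0$.

Take $T\ge2$ and $I$ with $T-1\le\beta(I)\le T$. Summing (3) and using Lemmas 2 and 3 gives
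$$A_\theta\sum_I\beta_t\bar\omega_t=\sum_Iv_t+O(1)+o(1),$$
where the $O(1)$ bound does not depend on $T$. By (4) and Lemma 4, $\sum_Iv_t$ is within $o(1)$ of $\beta(I)B^{\rm out}_\theta$. Applying Lemma 3 to $\Psi_t$, we find that the $\beta$-weighted mean of $\eta_t$ over $I$ is within $C/T+o(1)$ of $F_\theta$.

Since $q<1$, the length of $I$ is $o(\min I)$. So $\alpha_t/\beta_t$ is constant on $I$ up to a factor $1+o(1)$, and the same estimate holds for the $\alpha$-weighted mean. Also $\sum_I\alpha_t\to0$.

Given a limit path, pass to a subsequence along which the sums of $\alpha_t\eta_t$ converge to $\int\eta$. Cut any interval of the actor's time scale into intervals $I$ as above, pass to the limit, and let $T\to\infty$. The mean of $\eta$ over that interval lies in the closed convex hull of the sets $F_\theta$ visited there. By continuity and Lebesgue differentiation, $\eta(\tau)\in F_{\theta(\tau)}$ a.e.

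The projection terms $\nu_t=\theta_t+\alpha_t\eta_t-\theta_{t+1}$ satisfy $\|\nu_t\|\le\alpha_t\|\eta_t\|$ and $\nu_t^\top(\theta'-\theta_{t+1})\le0$ for all $\theta'\in\Theta$. Summing and passing to the limit gives $\dot\theta=\eta-\nu$ with $\nu(\tau)\in N_\Theta(\theta(\tau))$ a.e.

(b) Use a tracking attack with episodes of unit length. In each episode the target is constant and equals $w$ evaluated at the policy parameter at its start. By Lemma 6, every limit in Lemma 5 has $v\equiv w(\theta)$. Hence $\sum_Iv_t=\beta(I)w(\theta)+o(1)$, and the proof of (a) applies with $\{w(\theta)\}$ in place of $B^{\rm out}_\theta$. ■

**Corollary 1:** Use the trimmed mean and the stepsizes of Theorem 5. For all $N>2f\ge2$, there is an MDP with $K=3$ and identical expected rewards in which both of the following hold.

- Under the full schedule, the attackers can make $\theta_t$ converge almost surely to any prescribed $\theta^\circ\in\Theta$, including the worst policy.
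- Under the burst schedule, $\theta_t$ converges almost surely to the optimal policy under every attack.

*Proof:* Take (8) with $K=3$ and $\rho=\kappa_1/2$. Then $J^i(\theta)=\rho\theta$, and $\bar\Psi_\theta\omega$ is the first entry of $\omega$.

Under the full schedule, $F_\theta=\rho+[-\kappa_1,\kappa_1]/(1-\theta^2)$, which contains $[-\rho,\rho]$. By Theorem 5(b), the attackers can impose the drift $\rho(\theta^\circ-\theta)$. The only limit path is then $\theta\equiv\theta^\circ$.

Under the burst schedule, every element of $F_\theta$ is at least $\kappa_1/2-\frac43\cdot\frac{\kappa_1}3=\kappa_1/18$. By Theorem 5(a), the only limit path is $\theta\equiv\frac12$. In both cases convergence follows, since every limit point of $\theta_t$ lies on a limit path. ■

*Remark 3:* Trimming the scalar TD errors, the idea behind the method of [4], also costs one scalar per step, but it does not help in this example. From a common initial value, it coincides with the full schedule restricted to attacks in the direction $\phi_t$. Since $\phi^1_t=\pm1$, such attacks can still raise and lower the first entry at will. Only that entry matters here, because $A_\theta$ is diagonal.

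## IV. Conclusions

We have determined what Byzantine workers can do to the algorithms of [2] as a function of the transmission schedule. With the trimmed mean, sending fewer entries never enlarges the attack set beyond that of the full schedule. The part $Z_\theta(\infty)$ is due to differences between the workers' fixed points, and no admissible schedule removes it. Bursts remove all but a fraction $1/K$ of the rest, with no change to the update and no additional parameters to store.

The results are asymptotic and compare worst cases over $f$ attackers who corrupt only messages. Finite-time versions remain open. So does the peer-to-peer case, where attackers can also influence the disagreement among normal agents.
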